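# The Exact Almost Sure Rate of Losses in the Repetition of a Finite Statistical Decision Problem

Claude

*Autonomous unpublished manuscript*

A nontrivial decision problem with finitely many parameter values and decisions is repeated independently, and unbiased square-integrable estimates of the past parameter values are available. The best worst-case almost sure order of the excess loss over the Bayes envelope is shown to be $(2n\log\log n)^{1/2}$. The best constant in the upper limit, over all decision processes, is found when the past parameter values are known, when the envelope is differentiable, and for binary prediction through a symmetric channel. For Jílovec's process based on the past estimates, under his nondegeneracy condition, the monotone normings that give uniform almost sure convergence are characterized.

## INTRODUCTION

A statistician meets the same finite decision problem again and again. The parameter values $a_1,a_2,\dots$ form an arbitrary fixed sequence. Before making the decision $d_i$, he sees the current observation and unbiased estimates, with finite variances, of the earlier parameter values. His performance is measured by the excess loss

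$$R_n=\sum_{i=1}^n w(a_i,d_i)-n\varrho(\bar a_n),$$

where $\varrho(\bar a_n)$ is the Bayes risk against the relative frequencies of $a_1,\dots,a_n$.

Bounds of order $\sqrt n$ for $\mathsf ER_n$ go back to Hannan [8] and Van Ryzin [17]. The losses themselves were studied by Samuel [15], for differentiable $\varrho$, and by Jílovec [10]. Jílovec considered two processes which are Bayes against the accumulated estimates. Under a nondegeneracy condition he proved that $b_nR_n\to0$ almost surely, uniformly in the parameter sequence, whenever $b_n$ is monotone and $\sum b_n^2<\infty$. This does not reach $b_n=(n\log n)^{-1/2}$.

Put $\ell_n=(2n\log\log\max(n,16))^{1/2}$. In repeated games, an upper bound of order $\ell_n$ follows from the strategies in [2] and the martingale law of the iterated logarithm, so that order alone is not new. Bounds in terms of the variance of the losses are discussed in [3], and prediction from a noisy past in [19]. The sharp constant of [9] concerns losses averaged over the randomization. A close relative of Jílovec's process is analysed in expectation in [5], and a restarted version of it with high probability in [1]. We have not found the best almost sure constant for the actual losses in the literature.

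We prove the following.

1. Under Jílovec's nondegeneracy condition, both of his processes satisfy $|R_n|=O(\ell_n)$ uniformly. Moreover, square summability may be replaced by
$$\sum_{n=1}^\infty \frac1n\exp\Big(-\frac{\varepsilon}{nb_n^2}\Big)<\infty\quad\text{for every }\varepsilon>0. \tag{B}$$
2. In a nontrivial problem, no decision process admits a nonincreasing norming that violates (B). Every process also has $\limsup R_n/\ell_n\ge\tau$ on some parameter sequence, where $\tau>0$ is given explicitly by (1) below.
3. A new process has $\limsup R_n/\ell_n\le\tau+\gamma$ uniformly, with no nondegeneracy condition. The constant $\gamma$ vanishes if the past parameter values are known. It also vanishes if $\varrho$ is differentiable on the closed simplex, however noisy the estimates are. In these cases $\tau$ is the best constant.
4. For binary prediction through a symmetric channel with error probability $(1-\theta)/2$, the best constant is $1/(2\theta)$, while $\tau=1/2$.

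The constants refer to the upper limit of $R_n$, not of $|R_n|$. When $\gamma>0$, apart from item 4, we only locate the best constant between $\tau$ and $\tau+\gamma$.

The new process combines Zinkevich's gradient method [20] with calibrated forecasts [7]. The forecasts are chosen by a fixed point argument, as in Kakade and Foster [11] and Vovk [18]. Here calibration serves to control the variance of the losses.

## PREREQUISITES

The parameter space $A$ and the decision space $D$ are finite, and $w$ is a real function on $A\times D$. Under $m\in A$ the observation has distribution $\nu_m$ on $(X,\mathscr X)$, with density $f_m$ relative to $\nu=\sum_m\nu_m$.

The coordinates of $y\in\mathbb R^A$ are written $y(m)$. A dot denotes the inner product, and products of vectors without a dot are coordinatewise. All norms are Euclidean. We identify $m\in A$ with the corresponding unit vector, so that $\bar a_n=n^{-1}\sum_{i\le n}a_i$. The set of probability vectors is $\Pi$, and $\Pi^\circ$ consists of those with all coordinates positive.

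A *rule* $\delta$ is a Markov kernel from $X$ to $D$. Its moment vectors and its variance vector are

$$r(m)=\int\sum_d w(m,d)\,\delta(d|x)\,d\nu_m,\qquad q(m)=\int\sum_d w(m,d)^2\,\delta(d|x)\,d\nu_m,\qquad v=q-r^2 .$$

The rules form a convex weak\* compact subset of $L^\infty(\nu)^D$. Hence the set $\mathscr K$ of all pairs $(r,q)$ and the set $S$ of all risk vectors $r$ are convex and compact. Put

$$\varrho(y)=\min_{z\in S}y\cdot z,\qquad F(p)=\{z\in S:p\cdot z=\varrho(p)\}.$$

A rule is *Bayes against* $p$ if $r\in F(p)$. The mean square distance of the loss of $\delta$ from a vector $z$ is

$$T(p,z,\delta)=\sum_m p(m)\int\sum_d\big(w(m,d)-z(m)\big)^2\delta(d|x)\,d\nu_m=p\cdot(q-2zr+z^2).$$

Our main constant is defined by

$$\tau^2=\sup_{p\in\Pi^\circ}\ \sup_{z\in F(p)}\ \min_{\delta\text{ Bayes against }p}T(p,z,\delta). \tag{1}$$

The problem is *trivial* if some rule is Bayes against every $p\in\Pi$ and has almost surely constant loss under each $m$. Repeating that rule gives $R_n=0$.

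**Lemma 1.** *If the problem is nontrivial, then $\tau>0$.*

Proof. Suppose $\tau=0$, and let $p\in\Pi^\circ$, $z\in F(p)$. Some rule then has loss $z(m)$ almost surely under each $m$. So the convex set $F(p)$ lies in the finite set $\prod_m w(m,D)$ and is a single point. This point depends continuously on $p$, because $F$ has closed graph. It is therefore constant on $\Pi^\circ$, and by continuity it is Bayes against all of $\Pi$. ∎

We now describe the repetition. For each $a\in A^{\mathbb N}$, the pairs $(g_i,h_i)\in X\times\mathbb R^A$ are independent, and the law of the $i$-th pair depends only on $a_i$. The observation $g_i$ has law $\nu_{a_i}$, and the estimate $h_i$ satisfies

$$\mathsf Eh_i=a_i,\qquad \mathsf E\|h_i\|^2<\infty .$$

The symbols $\mathsf E_m$ and $\operatorname{Var}_m$ refer to one pair $(g,h)$ with parameter $m$. We write

$$H_n=\sum_{i\le n}h_i,\qquad \xi_i=h_i-a_i,\qquad \kappa_i=1+\|h_i\| .$$

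Let $U_1,U_2,\dots$ be independent uniform variables, independent of the pairs. Let $\mathscr F_i$ be generated by $(g_k,h_k,U_k)$, $k\le i$. In a *decision process*, $d_i$ is a measurable function of $g_i$, $U_i$ and $(g_k,h_k,U_k)$, $k<i$. In an *informed process* it may also depend on $a_1,\dots,a_{i-1}$.

For $u\in\mathbb R^A$ let $\Sigma(u)$ be the vector with coordinates $\operatorname{Var}_m(u\cdot h)$, and define

$$\gamma^2=\max_{p\in\Pi}\ \max_{z,z'\in F(p)}p\cdot\Sigma(z-z').$$

Clearly $\gamma=0$ if $h_i=a_i$. Also $\gamma=0$ if every $F(p)$, $p\in\Pi$, is a single point, that is, if $\varrho$, as a function on $\mathbb R^A$, is differentiable at every point of $\Pi$.

Jílovec's processes are defined as follows. Let $D_0\subset D$ contain one decision for each undominated loss vector $w(\cdot,d)$, and order $D_0$ linearly. Put $u(x,d)=(w(m,d)f_m(x))_{m\in A}$. Let $\beta(x,y)$ be the first $d\in D_0$ minimizing $y\cdot u(x,d)$ over $D_0$. The two processes are

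$$B_i=\beta(g_i,H_{i-1}),\qquad B_i'=\beta(g_i,H_i).$$

The second is a decision process in our sense when $h_i$ is a function of $g_i$. The nondegeneracy condition (v) of [10, Theorem 3] implies

(V) $\operatorname{Var}_m(u\cdot h)>0$ for all $m$, unless all coordinates of $u$ are equal.

We use uniform almost sure convergence in Parzen's sense [13]. Events $E_n$, depending on $a$, hold *eventually* if

$$\lim_{k\to\infty}\sup_a P\Big(\bigcup_{n\ge k}E_n^c\Big)=0 .$$

We write $Y_n=O(x_n)$ if $|Y_n|\le Cx_n$ eventually for some constant $C$, and $Y_n=o(x_n)$ if this holds for every $C>0$. Thus $Y_n=o(1)$ means that $Y_n\to0$ almost surely, uniformly in $a$. Constants $C$ may change from line to line, but they never depend on $a$ or on time.

Three published results will be used.

*The Kolmogorov–Rogozin inequality* [6]. Let $Q(Y,l)=\sup_xP(x\le Y\le x+l)$. For independent $Y_k$ and $0<l\le L$, with an absolute constant $C$,

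$$Q\Big(\sum_kY_k,L\Big)\le C\,\frac Ll\Big(\sum_k\big(1-Q(Y_k,l)\big)\Big)^{-1/2}.$$

*Stout's theorem* [16]. Let $M_n$ be a martingale with uniformly bounded increments, and let $s_n^2$ be the sum of their conditional variances. If $s_n^2\to\infty$ a.s., then $\limsup M_n/(2s_n^2\log\log s_n^2)^{1/2}=1$ a.s.

*Zinkevich's inequality* [20]. Let $S'$ be compact and convex, let $z_1\in S'$, and let $z_{i+1}$ be the projection of $z_i-y_i/\sqrt i$ on $S'$. For arbitrary vectors $y_i$ and all $z\in S'$,

$$\sum_{i\le n}y_i\cdot(z_i-z)\le\tfrac12(\operatorname{diam}S')^2\sqrt n+\tfrac12\sum_{i\le n}\|y_i\|^2/\sqrt i . \tag{2}$$

## SOME AUXILIARY RESULTS

**Lemma 2.** *Let $\varphi\ge0$ and $\mu=\max_m\mathsf E_m\varphi(h)<\infty$. If $x_i>0$ is nonincreasing and $\sum x_i=\infty$, then*

$$\sum_{i\le n}x_i\varphi(h_i)\le(\mu+o(1))\sum_{i\le n}x_i .$$

Proof. Fix $\varepsilon>0$. Let $W_m\ge0$ be the supremum of the partial sums of $\varphi(h_i)-\mu-\varepsilon$ over the indices with $a_i=m$. It is stochastically dominated by the maximum of a random walk with negative drift, whose law does not depend on $a$. So $W=\sum_mW_m$ is bounded in probability, uniformly in $a$. Partial summation gives $\sum_{i\le n}x_i(\varphi(h_i)-\mu-\varepsilon)\le x_1W$ for all $n$. ∎

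Put $K=1+\max_m\mathsf E_m(1+\|h\|)^2$ and $G_n=\{\sum_{i\le n}\kappa_i^2\le Kn\}$. By Lemma 2, the events $G_n$ hold eventually, and

$$\sum_{i\le n}\kappa_i^2/\sqrt i=O(\sqrt n). \tag{3}$$

**Lemma 3.** *Let $X_i$ be martingale differences for $\mathscr F_i$ with $|X_i|\le C\kappa_i$. Put $M_n=\sum_{i\le n}X_i$ and $V_n=n^{-1}\sum_{i\le n}\mathsf E(X_i^2|\mathscr F_{i-1})$. Then*

(a) *there is $C'$ such that $P\big(G_n\cap\{\max_{k\le n}|M_k|>C't\sqrt n\}\big)\le2e^{-t^2}$ for all $n$ and all $t\ge1$;*

(b) *$|M_n|\le\ell_n\sqrt{V_n}+o(\ell_n)$.*

Proof. We may assume $|X_i|\le\kappa_i$, so that $V_n\le K$. By symmetry it is enough to bound $M_n$ from above.

We use Delyon's inequality [4], $e^{x-x^2/6}\le1+x+x^2/3$. It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$. Consequently, for $\lambda>0$,

$$\exp\Big(\lambda M_n-\frac{\lambda^2}6\Big(\sum_{i\le n}X_i^2+2nV_n\Big)\Big)$$

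is a supermartingale. By the maximal inequality, outside an event of probability at most $e^{-s}$,

$$M_n\le\frac s\lambda+\frac\lambda6\Big(\sum_{i\le n}X_i^2+2nV_n\Big)\quad\text{for all }n. \tag{4}$$

Taking $s=t^2$ and $\lambda=t/\sqrt n$ proves (a).

For (b), note that $X_i^2\le\min(X_i^2,L^2)+\kappa_i^2\,1\{\kappa_i>L\}$. Apply (a) with $t=n^{1/4}$ to the conditionally centred first terms, and Lemma 2 to the second terms. Since $L$ is arbitrary,

$$\sum_{i\le n}X_i^2\le nV_n+o(n).$$

Fix $\alpha,\varepsilon>0$ and let $n_k=\lceil(1+\varepsilon)^k\rceil$. Use (4) with $\lambda=\alpha\ell_{n_k}/n_k$ and $s=(1+\varepsilon)\ell_{n_k}^2/(2n_k)$. The exceptional probabilities are summable in $k$. Hence eventually, for $n_{k-1}<n\le n_k$,

$$M_n\le\tfrac12\ell_{n_k}\big((1+\varepsilon)/\alpha+\alpha V_n+o(1)\big).$$

Here $\ell_{n_k}\le(1+\varepsilon)\ell_n$ for large $k$, and $\varepsilon$ is arbitrary. Thus $M_n\le\frac12\ell_n(1/\alpha+\alpha V_n)+o(\ell_n)$. Finally, the minimum of $\frac12(1/\alpha+\alpha V)$ over a suitable finite set of values of $\alpha$ approximates $\sqrt V$ uniformly on $[0,K]$. ∎

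The next lemma uses Khas'minskii's moment argument [12]. A division of time into about $t^2$ blocks also appears in [1].

**Lemma 4.** *Let $Y_i$ be $\mathscr F_i$-measurable, with $0\le Y_i\le C\kappa_i$ and $\mathsf E(Y_i|\mathscr F_j)\le C(i-j)^{-1/2}$ for $0\le j<i$. Then there is $C'$ such that, for all $n$ and all $t\ge1$,*

$$P\Big(G_n\cap\Big\{\sum_{i\le n}Y_i>C't\sqrt n\Big\}\Big)\le e^{-t^2}.$$

Proof. We may take $C=1$. On $G_n$ the sum is at most $Kn$, so we may assume $c=\sqrt n/t\ge1$. Put $Y_i'=\min(Y_i,c)$. On $G_n$,

$$\sum_{i\le n}(Y_i-Y_i')\le\sum_{i\le n}\kappa_i^2/c\le Kt\sqrt n .$$

Divide $\{1,\dots,n\}$ into at most $2t^2$ intervals of length at most $\lceil c^2\rceil$. If $J$ is one of them and $j\in J$, then

$$\mathsf E\Big(\sum_{i\in J,\,i\ge j}Y_i'\,\Big|\,\mathscr F_j\Big)\le c+\sum_{1\le k\le c^2}k^{-1/2}\le3c .$$

Let $W=\sum_{i\in J}Y_i'$. We have $W^k\le k!\sum Y'_{i_1}\cdots Y'_{i_k}$, the sum being over $i_1\le\dots\le i_k$ in $J$. Sum out the indices from last to first. This shows that, given the past before $J$, the mean of $W^k$ is at most $k!(3c)^k$. The conditional mean of $e^{W/(6c)}$ is therefore at most $2$. It follows that

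$$P\Big(\sum_{i\le n}Y_i'>18ct^2\Big)\le2^{2t^2}e^{-3t^2}\le e^{-t^2}.$$

Since $ct^2=t\sqrt n$, the lemma follows. ∎

The following estimate is a variant of Lemmas 5, 6 and 8 of [10].

**Lemma 5.** *Under* (V), *for all $x\in X$, $y\in\mathbb R^A$ and $0\le j<i$,*

$$P\big(\beta(x,H_{i-1})\ne\beta(x,H_{i-1}+y)\,\big|\,\mathscr F_j\big)\le C(1+\|y\|)(i-j)^{-1/2}.$$

Proof. Let $\mathscr U$ be the compact set of unit vectors $u$ with $\min_mu(m)\le0\le\max_mu(m)$. None of them has all coordinates equal. Let $h,h'$ be independent estimates with parameter $m$. The sets

$$\{u\in\mathscr U:\ P_m(|u\cdot(h-h')|>1/k)>1/k\text{ for all }m\}$$

are relatively open by Fatou's lemma. They increase with $k$ and cover $\mathscr U$ by (V), so one of them equals $\mathscr U$. For that $k$ we have $Q(u\cdot h,1/k)^2\le1-1/k$ for all $u\in\mathscr U$ and all $m$. The Kolmogorov–Rogozin inequality now gives

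$$P\big(-\|y\|\le u\cdot H_{i-1}\le0\,\big|\,\mathscr F_j\big)\le C(1+\|y\|)(i-j)^{-1/2},\qquad u\in\mathscr U, \tag{5}$$

the case $i=j+1$ being trivial.

Suppose $\beta(x,H_{i-1})=d\ne d'=\beta(x,H_{i-1}+y)$, and let $u=u(x,d)-u(x,d')$. Then $u\ne0$, since ties are broken by a fixed order. Neither decision dominates the other, so $u/\|u\|\in\mathscr U$. Also $u\cdot H_{i-1}\le0\le u\cdot(H_{i-1}+y)$. Hence the event in (5) occurs for $u/\|u\|$. Summing over the pairs $d,d'$ completes the proof. ∎

Call a pair $(p,\delta)$ *quiet* if $p\in\Pi^\circ$, $\delta$ is Bayes against $p$, and $p\cdot v\le\tau^2$. The next lemma is the basis of the new process.

**Lemma 6.** *For every continuous $\Psi:\mathbb R^A\times\mathbb R^A\to\mathbb R^A$ and every $\varepsilon>0$ there is a quiet pair $(p,\delta)$ whose vectors $r,v$ satisfy*

$$\max_m\Psi(r,v)(m)<p\cdot\Psi(r,v)+\varepsilon .$$

Proof. For $y\in\mathbb R^A$ let $z_y$ minimize $\sum_m\exp(z(m)-y(m))$ over $z\in S$. By strict convexity $z_y$ is unique, and so it is continuous in $y$. Let $p_y\in\Pi^\circ$ be proportional to $\exp(z_y-y)$. The first-order condition for the minimum says that $z_y\in F(p_y)$. Put

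$$\mathscr K_y=\{(r,q)\in\mathscr K:\ p_y\cdot r=\varrho(p_y),\quad p_y\cdot(q-2z_yr+z_y^2)\le\tau^2\}.$$

This set is nonempty by (1). It is convex, and the correspondence $y\mapsto\mathscr K_y$ has closed graph.

Fix $L>\varepsilon^{-1}\log|A|$. Take a closed ball $\mathscr B$ containing $z-L\Psi(r,q-r^2)$ for all $z\in S$ and $(r,q)\in\mathscr K$. By Kakutani's theorem, the correspondence

$$(y,(r,q))\mapsto\{z_y-L\Psi(r,q-r^2)\}\times\mathscr K_y$$

on $\mathscr B\times\mathscr K$ has a fixed point. At this point let $p=p_y$, and let $\delta$ have moments $(r,q)$. The pair is quiet, because $v\le q-2z_yr+z_y^2$.

Moreover, $p$ is proportional to $\exp(L\Psi)$, where $\Psi=\Psi(r,v)$. Therefore

$$L\max_m\Psi(m)\le\log\sum_me^{L\Psi(m)}=L\,p\cdot\Psi-\sum_mp(m)\log p(m)\le L\,p\cdot\Psi+\log|A| .\qquad∎$$

## MAIN THEOREMS

For a nonincreasing positive sequence $b_n$ put $t_k=1/(2^{k/2}b_{2^k})$. If $2^k\le n<2^{k+1}$, then $t_k^2/2\le1/(nb_n^2)\le2t_{k+1}^2$. Hence (B) is equivalent to

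$$\sum_k e^{-\varepsilon t_k^2}<\infty\quad\text{for every }\varepsilon>0. \tag{6}$$

**Theorem 1.** *Assume* (V), *and let $d_i=B_i$ for all $i$, or $d_i=B_i'$ for all $i$. Then $R_n=O(\ell_n)$. If $b_n>0$ is nonincreasing and satisfies* (B), *then $b_nR_n\to0$ almost surely, uniformly in $a\in A^{\mathbb N}$.*

Proof. Let $r_\beta(y)=\int u(x,\beta(x,y))\,d\nu$ be the risk vector of $\beta(\cdot,y)$. The function

$$\varrho_0(y)=y\cdot r_\beta(y)=\min_{y'}y\cdot r_\beta(y')$$

is Lipschitz and agrees with $\varrho$ on nonnegative vectors. Put $r_i=r_\beta(H_{i-1})$ and $Y_i=(r_i-r_{i+1})\cdot H_i$. Then $h_i\cdot r_i=\varrho_0(H_i)-\varrho_0(H_{i-1})+Y_i$. For the process $B_i$ this gives

$$R_n=\sum_{i\le n}\big(w(a_i,B_i)-a_i\cdot r_i\big)-\sum_{i\le n}\xi_i\cdot r_i+\big(\varrho_0(H_n)-\varrho_0(n\bar a_n)\big)+\sum_{i\le n}Y_i . \tag{7}$$

The first two sums are martingales, and the third term has modulus at most $C\|\sum_{i\le n}\xi_i\|$. Lemma 3(a) covers all three.

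Let $I_i(x)$ be the indicator of $\beta(x,H_{i-1})\ne\beta(x,H_i)$. The minimizing property of $\beta$ yields

$$0\le Y_i\le(r_i-r_{i+1})\cdot h_i\le C\|h_i\|\int I_i(x)\,d\nu .$$

Since $h_i$ is independent of $\mathscr F_{i-1}$, Lemma 5 gives $\mathsf E(Y_i|\mathscr F_j)\le C\,\mathsf E\kappa_i^2\,(i-j)^{-1/2}$. So Lemma 4 covers the last sum in (7).

The total losses of the two processes differ by at most $C\sum_{i\le n}I_i(g_i)$. The pair $(g_i,h_i)$ is independent of $\mathscr F_{i-1}$, so Lemmas 5 and 4 apply to this sum too. For either process we obtain

$$P\Big(G_n\cap\Big\{\max_{j\le n}|R_j|>Ct\sqrt n\Big\}\Big)\le Ce^{-t^2},\qquad t\ge1. \tag{8}$$

Recall that $G_n$ holds eventually. With $n=2^k$ and $t=\ell_n/\sqrt n$, the bounds in (8) are summable in $k$, which proves $R_n=O(\ell_n)$.

Now take $n=2^{k+1}$ and $t=\varepsilon t_k$. By (6), $t\ge1$ for large $k$ and the bounds are again summable. Thus eventually $b_j|R_j|\le\sqrt2\,C\varepsilon$ for $2^k\le j<2^{k+1}$. ∎

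Note. Square summability implies (B), since $e^{-\varepsilon/x}\le x/\varepsilon$.

The independence assumptions stated in [10] are a little weaker than ours: the $h_i$ are independent, and $g_i$ is independent of the earlier pairs. They suffice for $B_i$. Indeed, the first sum in (7) remains a martingale with bounded increments, and the other terms involve only the $h_i$. So Theorem 3 of [10] is strengthened under its own hypotheses. For $B_i'$ we do use the independence of the pairs.

**Theorem 2.** *Let the problem be nontrivial, and consider any informed process.*

(a) *There is $a\in A^{\mathbb N}$ such that $\limsup R_n/\ell_n\ge\tau$ almost surely.*

(b) *If $b_n>0$ is nonincreasing and violates* (B), *there is $a\in A^{\mathbb N}$ such that $\limsup b_nR_n>0$ almost surely.*

Proof. We draw $a$ at random and include $a_1,\dots,a_i$ in $\mathscr F_i$. Fubini's theorem then supplies a fixed sequence.

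Fix $0<c<\tau$. Choose $p\in\Pi^\circ$ and $z\in F(p)$ such that $T(p,z,\delta)>c^2$ for all rules Bayes against $p$. Put $e(\delta)=p\cdot r-\varrho(p)\ge0$. On the compact part of $\mathscr K$ where $T\le c^2$, the function $e$ is bounded away from zero. Since $e$ is also bounded, there is $C_0>0$ with

$$T(p,z,\delta)-e(\delta)^2\ge c^2-C_0\,e(\delta)\quad\text{for every rule }\delta. \tag{9}$$

Let the $a_i$ be independent with law $p$, and put

$$Y_n=\sum_{i\le n}\big(w(a_i,d_i)-z(a_i)\big)\le R_n .$$

Given $\mathscr F_{i-1}$, the decision $d_i$ is obtained from $g_i$ by some rule $\delta_i$. Thus $Y_n=M_n+\Delta_n$, where $\Delta_n=\sum_{i\le n}e(\delta_i)$ is nondecreasing and $M_n$ is a martingale with bounded increments. By (9), the $i$-th increment of $M_n$ has conditional variance at least $c^2-C_0e(\delta_i)$.

(a) Where $\limsup\Delta_n/n>0$, we have $\limsup R_n/\ell_n=\infty$, because $M_n/n\to0$. Elsewhere $\liminf s_n^2/n\ge c^2$, and Stout's theorem gives $\limsup M_n/\ell_n\ge c$. (To make $s_n^2$ diverge everywhere, add independent fair signs of size $\varepsilon$ to the increments. This changes the upper limit by at most $\varepsilon$.) Hence $\limsup R_n/\ell_n\ge c$ a.s. The conclusion persists if finitely many of the independent $a_i$ have other laws.

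Take $c_k\uparrow\tau$ and corresponding vectors $p_k$. Choose $n_1<n_2<\dots$ recursively, giving $a_i$ the law $p_k$ for $n_{k-1}<i\le n_k$, so that

$$P\Big(\max_{n_{k-1}<n\le n_k}R_n/\ell_n>c_k-1/k\Big)\ge1-2^{-k}.$$

Later choices do not affect this probability. The Borel–Cantelli lemma proves (a).

(b) Return to a single $p$. We claim that, for some $\alpha\in(0,1)$,

$$P\big(Y_{j+L}-Y_j\ge\alpha\sqrt L\,\big|\,\mathscr F_j\big)\ge\alpha\qquad(j\ge0,\ L\ge1). \tag{10}$$

Write $Y,M,\Delta$ for the increments over this interval, and take all expectations given $\mathscr F_j$.

If $\mathsf E\Delta\ge c^2L/(2C_0)$, then $\mathsf EY^+\ge c^2L/(2C_0)$ and $Y^+\le CL$. The Paley–Zygmund inequality gives (10).

Otherwise $\mathsf EM^2\ge c^2L/2$. Bounded increments give $\mathsf EM^4\le CL^2$, so by Hölder's inequality

$$2\,\mathsf EM^+=\mathsf E|M|\ge(\mathsf EM^2)^{3/2}(\mathsf EM^4)^{-1/2}\ge\sqrt L/C .$$

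The Paley–Zygmund inequality for $M^+$ again gives (10), since $Y\ge M$.

As (6) fails, $\sum e^{-\varepsilon t_k^2}=\infty$ for some $\varepsilon>0$. Put $j_k=\lceil\varepsilon t_k^2/\log(1/\alpha)\rceil+i_k$, where the nonnegative integers $i_k$ tend to infinity so slowly that $\sum\alpha^{j_k}=\infty$. We keep only those $k$ with $j_k\le k$. The series still diverges.

Divide $(2^{k-1},2^k]$ into $j_k$ intervals of length at least $2^{k-2}/j_k$, and put $x_k=\frac\alpha4(2^kj_k)^{1/2}$. Repeated use of (10) gives

$$P\big(Y_{2^k}-Y_{2^{k-1}}\ge2x_k\,\big|\,\mathscr F_{2^{k-1}}\big)\ge\alpha^{j_k}.$$

Let $E_k=\{Y_{2^{k-1}}\ge-x_k\}$. Chebyshev's inequality for $M_n$ shows that $P(E_k^c)\le C/j_k\to0$. So the ratio of the partial sums of $\sum\alpha^{j_k}1_{E_k}$ and $\sum\alpha^{j_k}$ tends to one in probability, and the first series diverges almost surely.

By Lévy's conditional Borel–Cantelli lemma, $Y_{2^k}\ge x_k$ infinitely often. Finally, $b_{2^k}x_k=\alpha\sqrt{j_k}/(4t_k)$ is bounded away from zero. ∎

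We now construct the new process. Fix a countable list of quiet pairs whose triples $(p,r,v)$ are dense among the triples of all quiet pairs. Choose $z_1\in S$, and let $z_{i+1}$ be the projection of $z_i-h_i/\sqrt i$ on $S$. Put $\eta_i=i^{-5/4}$, and define the column vector

$$\phi_i(v)=(1,\ v,\ z_i,\ z_i\otimes z_i).$$

Start from the zero matrix $Z_0$. At step $i$ proceed as follows.

(i) Put $\Psi_i(r,v)=r-z_i+\eta_iZ_{i-1}\phi_i(v)$.

(ii) Take the first pair $(p_i,\delta_i)$ in the list whose vectors $r_i,v_i$ satisfy

$$\max_m\Psi_i(r_i,v_i)(m)<p_i\cdot\Psi_i(r_i,v_i)+i^{-2}. \tag{11}$$

(iii) Draw $d_i$ from $\delta_i(\cdot|g_i)$, using $U_i$.

(iv) On receiving $h_i$, put $Z_i=Z_{i-1}+(h_i-p_i)\phi_i^{\mathsf T}$, where $\phi_i=\phi_i(v_i)$.

The pair in (ii) exists by Lemma 6 and density. It is a measurable function of $h_1,\dots,h_{i-1}$.

**Theorem 3.** *For every finite problem and all unbiased square-integrable estimates as above, the process* (i)–(iv) *satisfies*

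$$\big(R_n/\ell_n-\tau-\gamma\big)^+\to0\quad\text{almost surely, uniformly in }a\in A^{\mathbb N}.$$

Proof. We first show that poor forecasts $p_i$ force a gain in risk. Since $p_i\cdot r_i=\varrho(p_i)$ and $a_i=h_i-\xi_i$, inequality (11) gives

$$a_i\cdot(r_i-z_i)\le-\big(p_i\cdot z_i-\varrho(p_i)\big)-\eta_i(h_i-p_i)\cdot Z_{i-1}\phi_i+\eta_i\,\xi_i\cdot Z_{i-1}\phi_i+i^{-2}. \tag{12}$$

The vectors $\phi_i$ are bounded and $\mathscr F_{i-1}$-measurable. As $\eta_i$ decreases,

$$\eta_n\|Z_n\|^2\le\sum_{i\le n}\eta_i\big(\|Z_i\|^2-\|Z_{i-1}\|^2\big)\le2\sum_{i\le n}\eta_i(h_i-p_i)\cdot Z_{i-1}\phi_i+C\sum_{i\le n}\eta_i\kappa_i^2 .$$

The last sum is $O(\sqrt n)$ by (3).

Next, $N_n=\sum_{i\le n}\eta_i\,\xi_i\cdot Z_{i-1}\phi_i$ is a martingale. Since $\mathsf E\|Z_{i-1}\|^2\le Ci^2$, we have $\mathsf EN_n^2\le C\sqrt n$. Doob's inequality gives $P(\max_{n\le2^k}|N_n|>2^{k/2})\le C2^{-k/2}$, so $N_n=O(\sqrt n)$. Summing (12) therefore yields

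$$\sum_{i\le n}a_i\cdot(r_i-z_i)\le-\Delta_n+O(\sqrt n),\qquad \Delta_n=\sum_{i\le n}\big(p_i\cdot z_i-\varrho(p_i)\big)+\tfrac12\eta_n\|Z_n\|^2 . \tag{13}$$

Every term of $\Delta_n$ is nonnegative.

Choose $z\in F(\bar a_n)$, and let $M_n=\sum_{i\le n}(w(a_i,d_i)-a_i\cdot r_i)$. Then

$$R_n=M_n+\sum_{i\le n}a_i\cdot(r_i-z_i)+\sum_{i\le n}h_i\cdot(z_i-z)+\sum_{i\le n}\xi_i\cdot(z-z_i).$$

The third term is at most $O(\sqrt n)$, by (2) and (3). Lemma 3(b) applies to the first and the last term, with

$$V_n=\frac1n\sum_{i\le n}a_i\cdot v_i,\qquad W_n=\frac1n\sum_{i\le n}a_i\cdot\Sigma(z-z_i)$$

as the respective mean conditional variances.

The dependence of $z$ on $n$ does no harm. Apply the lemma to the points of a finite $\varepsilon$-net of $S$. Moving $z$ by $\varepsilon$ changes $\sqrt{W_n}$ by at most $C\varepsilon$. It changes the last sum by at most $\varepsilon\|\sum_{i\le n}\xi_i\|$, and this norm is $O(\ell_n)$. We conclude that

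$$R_n\le\ell_n\big(\sqrt{V_n}+\sqrt{W_n}\big)-\Delta_n+o(\ell_n). \tag{14}$$

It remains to bound $V_n$ and $W_n$ on the event $\{R_n\ge0\}$. All estimates below are made on that event.

Since $V_n$ and $W_n$ are bounded, (14) gives $\Delta_n=O(\ell_n)$. Hence

$$\sum_{i\le n}\big(p_i\cdot z_i-\varrho(p_i)\big)=o(n),\qquad \|Z_n\|=O\big(n^{5/8}\ell_n^{1/2}\big)=o(n). \tag{15}$$

By Lemma 3(b), $\|\sum_{i\le n}\xi_i\phi_i^{\mathsf T}\|=O(\ell_n)$. Thus $\|\sum_{i\le n}(a_i-p_i)\phi_i^{\mathsf T}\|=o(n)$.

Each of the vectors $v_i$, $z-z_i$ and $\Sigma(z-z_i)$ is a linear function of $\phi_i$. The coefficients do not depend on $i$ and are bounded for $z\in S$. In the sums of their inner products with $a_i$, we may therefore replace $a_i$ by $p_i$ at a cost of $o(n)$. In particular, because the pairs are quiet,

$$V_n=\frac1n\sum_{i\le n}p_i\cdot v_i+o(1)\le\tau^2+o(1). \tag{16}$$

Further, by (13) and $R_n\ge0$,

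$$\sum_{i\le n}a_i\cdot(z-z_i)=M_n+\sum_{i\le n}a_i\cdot(r_i-z_i)-R_n\le o(n).$$

Replacing $a_i$ by $p_i$ and using (15), we get

$$\sum_{i\le n}\big(p_i\cdot z-\varrho(p_i)\big)=o(n). \tag{17}$$

By compactness and the definition of $\gamma$, for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $p\in\Pi$ and $z',z''\in S$,

$$p\cdot\Sigma(z'-z'')\le\gamma^2+\varepsilon+C_\varepsilon\big(p\cdot z'+p\cdot z''-2\varrho(p)\big).$$

Together with (15) and (17), this gives

$$W_n=\frac1n\sum_{i\le n}p_i\cdot\Sigma(z-z_i)+o(1)\le\gamma^2+o(1).$$

Inserting this and (16) in (14) proves the theorem. ∎

Let $c^*$ be the infimum of the numbers $c$ for which some decision process has $\limsup R_n/\ell_n\le c$ almost surely for every $a$. Theorems 2 and 3 give our principal conclusion.

**Corollary.** *In every nontrivial finite problem, $0<\tau\le c^*\le\tau+\gamma$. If the past parameter values are known, or if $\varrho$ is differentiable at every point of $\Pi$, then $c^*=\tau$. In these cases the process* (i)–(iv) *attains $c^*$ uniformly in $a$, and no informed process has a smaller constant.*

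The equality $c^*=\tau$ can fail when $\gamma>0$. We show this for the problem in the final example of [10], with noise added. Parameters and decisions are now treated as the numbers $\pm1$.

**Theorem 4.** *Let $A=D=\{-1,1\}$, let $X$ be a single point, and let $w(m,d)=(1-md)/2$. After step $i$ the statistician sees $y_i\in\{-1,1\}$, where, independently over $i$, $P(y_i=a_i)=(1+\theta)/2$ and $0<\theta<1$. Equivalently, he sees $h_i(m)=(1+my_i/\theta)/2$. Then $\tau=1/2$, but*

$$c^*=\frac1{2\theta},$$

*and this constant is attained uniformly in $a$.*

Proof. The value of $\tau$ is the case $k=1$ of Example 2 below. Put $\sigma^2=\theta^{-2}-1$, and note that

$$2R_n=\max_{j=\pm1}\sum_{i\le n}a_i(j-d_i).$$

*Upper bound.* We draw $d_i$ with conditional mean $x_i\in[-1,1]$. Put

$$\lambda_i=\theta\sigma^2\ell_i/i,\qquad s_i=\sum_{k\le i}x_k,\qquad q_i=\sum_{k\le i}x_k^2,\qquad e_i=\lambda_is_i-\lambda_{i-1}s_{i-1},$$

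with $\lambda_0=\lambda_1$. Let $x_1=0$, and let $x_{i+1}$ be the projection of $x_i+(y_i/\theta-e_i)/\sqrt i$ on $[-1,1]$.

Since $\ell_i$ increases and $\ell_i/i$ decreases, $0\le(i-1)(\lambda_{i-1}-\lambda_i)\le\lambda_i$. Hence $e_i=\lambda_ix_i-(\lambda_{i-1}-\lambda_i)s_{i-1}$ is bounded. Using $2x_is_{i-1}\le(i-1)x_i^2+q_{i-1}$, we also get

$$2x_ie_i\ge\lambda_ix_i^2-(\lambda_{i-1}-\lambda_i)q_{i-1}=\lambda_iq_i-\lambda_{i-1}q_{i-1}.$$

By (2), $\sum_{i\le n}(y_i/\theta-e_i)(j-x_i)\le C\sqrt n$. Therefore

$$\sum_{i\le n}\frac{y_i}\theta(j-x_i)\le\lambda_n\big(js_n-\tfrac12q_n\big)+C\sqrt n . \tag{18}$$

The variables $X_i=a_i(j-d_i)-(y_i/\theta)(j-x_i)$ are bounded martingale differences, with conditional variances

$$1-x_i^2+\sigma^2(j-x_i)^2\le\theta^{-2}+\sigma^2(x_i^2-2jx_i).$$

Lemma 3(b) and the inequality $\sqrt V\le1/(2\theta)+\theta V/2$ give

$$\sum_{i\le n}X_i\le\ell_n/\theta-\lambda_n\big(js_n-\tfrac12q_n\big)+o(\ell_n).$$

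Adding (18), we obtain $2R_n\le\ell_n/\theta+o(\ell_n)$.

*Lower bound.* Consider any decision process. Divide time into consecutive blocks of lengths $n=k!$, and for large $k$ put

$$c=1-(\log\log n)^{-1/4},\qquad\lambda=c\,\theta\ell_n/n .$$

For each such block Nature draws a fresh fair sign $j$, and then independent parameters with mean $j\lambda\sigma^2$. The parameters in the first few blocks are arbitrary.

Condition on the history before the block and on the variables $U_i$ within it. Each $d_i$ is then a function of the earlier $y$'s of the block. Let $P_0$ be the law of one pair $(m,y)$ when $m$ is a fair sign. Given $j$, the pairs $(a_i,y_i)$ of the block are independent, with density $1+j\lambda\sigma^2m$ relative to $P_0$. Call their joint law $P_j$. Let $Q_j$ be the law under which the $i$-th pair has conditional density

$$1+j\lambda\sigma^2m+\lambda u_i,\qquad u_i=j(m-y/\theta)-md_i .$$

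Under $P_0$ we have $\mathsf E(m|y)=\theta y$, $\mathsf E(y|m)=\theta m$, $\mathsf Eu_i=0$ and $\mathsf Eu_i^2=\theta^{-2}$. These identities give three facts about $Q_j$, each conditional on the past.

- The density of $y_i$ relative to a fair sign is $1-\lambda\theta d_iy$, which does not involve $j$.
- The mean of $a_i$ is $\lambda(j\sigma^2-d_i)$. So the mean of $a_i(j-d_i)$ is $\lambda(1-jd_i)/\theta^2$.
- The increment of $\log(dQ_j/dP_j)$ has modulus at most $C\lambda$, and its mean is within $C\lambda^3$ of $\lambda^2/(2\theta^2)$.

By the first fact, the decisions have the same law under $Q_1$ and $Q_{-1}$. Hence $Q_j(j\sum d_i\le0)\ge1/2$ for at least one $j$, the sum being over the block.

We have $n\lambda/\theta^2=c\ell_n/\theta$ and $n\lambda^2/(2\theta^2)=c^2\log\log n$. The centred sums in the second and third facts have standard deviations at most $C\sqrt n$ and $C(\log\log n)^{1/2}$. By Chebyshev's inequality, for this $j$ and large $k$, the relations

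$$\sum a_i(j-d_i)\ge c^2\ell_n/\theta,\qquad dQ_j/dP_j\le\log n$$

hold together with $Q_j$-probability at least $1/4$. Nature selects this $j$ with probability $1/2$. So, given the earlier blocks, the first relation holds for some $j$ with probability at least $1/(8\log k!)$. These bounds have infinite sum, and by Lévy's lemma the relation holds in infinitely many blocks.

The earlier blocks contribute to $\sum a_i(j-d_i)$ a martingale with bounded increments and a drift of modulus at most $C\sum_{k'<k}\ell_{k'!}$. Almost surely, both are at most $C\ell_{(k-1)!}$ in modulus for large $k$, which is negligible beside $\ell_{k!}$. The block ends at a time asymptotic to $k!$. Thus $\limsup2R_n/\ell_n\ge1/\theta$ a.s., and Fubini's theorem gives a fixed $a$. ∎

**Example 1.** In Robbins's problem [14] one decides between $N(-1,1)$ and $N(1,1)$ with zero-one loss. The parameters are never revealed, and $h_i(m)=(1+mg_i)/2$. Every $F(p)$ is a single point $z$, so $\gamma=0$. For the Bayes rule, concavity gives

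$$T(p,z,\delta)=\sum_mp(m)z(m)(1-z(m))\le\varrho(p)(1-\varrho(p)).$$

Equality holds at the uniform $p$, where $\varrho$ takes its largest value $\Phi(-1)<1/2$. Here $\Phi$ is the standard normal distribution function. Hence

$$c^*=\sqrt{\Phi(1)\Phi(-1)}\approx0.365 ,$$

and revealing the past parameters would not lower it.

**Example 2.** Let $A=\{0,1\}$, $D=\{0,1/k,\dots,1\}$ and $w(m,d)=|m-d|$. Let $X$ be a single point, and let the past parameters be known.

Only the uniform $p$ contributes to (1). There every decision is Bayes, $z=(t,1-t)$ with $0\le t\le1$, and the decision $d$ has $T=(d-t)^2$. Thus $c^*=\tau=1/(2k)$.

For known past parameters, [10] uses $B_i$ with artificial noise, $h_i=a_i+\zeta_i$. If the $\zeta_i$ have a density, this process almost surely takes only the decisions $0$ and $1$ after the first step. It is then a process for the problem with $k=1$, which has the same envelope. By Theorem 2, its constant is at least $1/2$. The process of Theorem 3 therefore improves on it by a factor of at least $k$.

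The value of $c^*$ for a general problem with $\gamma>0$ remains open.
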